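# A Square-Root Law for Detection in Tandem Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tandem network, each of $n$ sensors combines its own observation with a $k$-valued message from its predecessor, and the last sensor selects a hypothesis. Tay, Tsitsiklis, and Win (2008) proved that the error decays subexponentially for binary messages. They conjectured the same for larger alphabets and left the decay rates and the Neyman–Pearson case open. We address these questions by treating the network as a multi-model Markov decision process and tracking its model weights for all priors at once. The conjecture is true. When the Kullback–Leibler divergences are finite, the error is at least $\exp(-C\sqrt{kn})$. For two hypotheses, five messages attain $\exp(-n^{1/2-o(1)})$, and the order $\sqrt{kn}$ is attained for $C\log^* n\le k\le n$. We also determine the exact exponents for three and four messages, and we prove that the Neyman–Pearson error exponent is zero for every fixed alphabet.

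## 1 Introduction

A tandem network is a basic model of decentralized detection. It is equivalent to a hypothesis test that reads its samples once, knows the time, and keeps one of $k$ memory states. Without the memory constraint, the optimal error decays exponentially in the number of samples $n$.

Tay, Tsitsiklis, and Win [14] showed that the Bayes error decays subexponentially for two hypotheses and $k=2$. Under finite Kullback–Leibler (KL) divergences, they proved the lower bound $\Omega(e^{-cn^d})$ for each $d>1/2$. They left three questions open.

1. Do larger alphabets give faster, or even exponential, decay? They conjectured that the decay is always subexponential.
2. For $M$ Bernoulli hypotheses, $M+1$ messages are necessary and sufficient for the error to vanish [9]. At what rate does it vanish?
3. Is the type II error subexponential for general strategies in the Neyman–Pearson formulation?

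Our main contribution is to answer all three. Theorem 4.1 proves the conjecture for any number of hypotheses and messages. It also extends the quantitative bound of [14] to every $k$ and improves it to $d=1/2$. Theorem 6.1 shows that the rate in the second question is polynomial. Theorem 7.1 answers the third question affirmatively when the KL divergence is finite, and an example shows that this condition cannot simply be dropped. Table 1 summarizes the rates.

| Messages | Optimal Bayes error | Source |
|---|---|---|
| $k=2$ | bounded away from $0$ | [6, 11] |
| $k=3$ | $n^{-(\nu-1)+o(1)}$ | Theorem 6.1 |
| $k=4$ | $\exp\big(-n^{(\nu-1)/(2\nu-1)+o(1)}\big)$ | Theorem 6.1 |
| fixed $k\ge5$ | $\exp\big(-n^{1/2-o(1)}\big)$ | Theorems 4.1, 5.1 |
| $C\log^*n\le k\le n$ | $\exp\big(-\Theta(\sqrt{kn})\big)$ | Theorems 4.1, 5.1 |

*Table 1: Two hypotheses with bounded likelihood ratios. The constant $\nu>1$ is defined in (2).*

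Our approach starts from the adjustable model weights of Su and Petrik [13, Chapter 2]. They use the joint probability of the model and the current state, together with a backward value function, to improve Markov policies. We use these quantities to bound all policies. An observation helps appreciably in a state only for priors under which the state's weights are nearly balanced. With $k$ states, each observation therefore helps only near $k$ points on the axis of prior log-odds. An error of $e^{-E}$, however, requires a gain of order $E$ along an interval of length of order $E$. Hence $E^2=O(kn)$.

Section 2 reviews related work and Section 3 defines the framework. Section 4 proves the general lower bound, and Section 5 constructs policies that match it. Section 6 treats small alphabets, and Section 7 treats the Neyman–Pearson criterion.

**Notation.** Logarithms are natural, and $\log^*z$ is the number of logarithms needed to reduce $z$ to at most $1$. Random observations and messages carry a tilde. The positive constants $c$ and $C$ do not depend on $n$, $k$, or the policy, and may change between lines.

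## 2 Related Work

**Tandem networks and finite memory.** Cover [6] introduced time-varying finite-memory tests and showed that four states drive the error to zero. Koplowitz [9] reduced this to three. Papastavrou and Athans [11] characterized when binary messages suffice, and Drakopoulos, Ozdaglar, and Tsitsiklis [7] studied modes of convergence. Hellman and Cover [8] solved the time-invariant problem; see [2] for a survey. The closest work is [14], which also gives stronger bounds for $k=2$ under an additional tail condition. We are not aware of an earlier subexponential lower bound for general $k$.

**Circuits and branching programs.** Our policies use alternating AND/OR amplification, a classical technique going back to Moore and Shannon [10]. They also proved that the size of a relay network is at least proportional to the product of the logarithms of its two error probabilities. Our bound has the same form in a different model. The coin problem [3, 4, 5] asks for the smallest bias that a narrow branching program can detect, whereas we fix the distributions and ask for the smallest error. Wang's potential argument for deterministic approximate counting [16], which improves on [1], is a worst-case relative of Section 4.

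**Multi-model MDPs.** A multi-model Markov decision process (MMDP) seeks one policy for several models [12]. The algorithm in [13] alternates forward weight updates with backward dynamic programming. Similar recursions were used earlier to optimize tandem networks numerically [15]. These algorithms find local optima and do not yield decay rates.

## 3 Framework: Tandem Networks as Multi-model MDPs

**Models and policies.** There are $M\ge2$ models. Under model $m$, the observations $\tilde x_1,\dots,\tilde x_n$ are independent with law $P_m$ on a measurable space $\mathcal X$. We write $\mathbb P_m$ and $\mathbb E_m$ for the resulting probability and expectation. The following assumption holds throughout.

**Assumption 3.1.** The laws $P_1,\dots,P_M$ are distinct and mutually absolutely continuous.

Without absolute continuity, a network can attain exponential decay by waiting for a conclusive observation.

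A *policy* $\pi$ with $k$ messages consists of a fixed initial message $\tilde s_0$, measurable updates
$$\tilde s_t=\pi_t(\tilde s_{t-1},\tilde x_t)\in\{1,\dots,k\},\qquad t=1,\dots,n,$$
and a decision $\tilde d=d(\tilde s_n)\in\{1,\dots,M\}$. This is a Markov policy in an MMDP whose action is the next message. We also refer to messages as states. Define
$$e(\pi):=\sum_m\mathbb P_m[\tilde d\ne m],\qquad e_k(n):=\inf_\pi e(\pi),\qquad E_k(n):=-\log e_k(n).$$
The Bayes error under any prior with full support is within a constant factor of $e(\pi)$. Randomized policies are mixtures of deterministic ones and cannot reduce $e_k(n)$.

**Model weights and values.** The weights and values of a policy are
$$b_{t,m}(s):=\mathbb P_m[\tilde s_t=s],\qquad v_{t,m}(s,i):=\mathbb P_m[\tilde d=i\mid\tilde s_t=s].$$
Multiplying $b_{t,m}$ by the prior of $m$ gives the adjustable weights of [13]. The weights satisfy
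$$b_{t+1,m}(s')=\sum_s b_{t,m}(s)\,P_m\{x:\pi_{t+1}(s,x)=s'\}.\tag{1}$$
By Assumption 3.1, a state has positive weight under all models or under none. We ignore states of weight zero.

**Parameters.** Let $J:=D(P_1\|P_2)+D(P_2\|P_1)$, where $D$ is the KL divergence. Let $\mathrm{TV}<1$ be the total variation distance between $P_1$ and $P_2$. Finally, let
$$\nu:=\sup\left\{\frac{\log P_m(F)}{\log P_{m'}(F)}\;:\;m\ne m',\ 0<P_1(F)<1\right\}\in(1,\infty].\tag{2}$$
If $\nu<\infty$, then for all events $F$ and models $m,m'$,
$$P_m(F)\ge P_{m'}(F)^\nu,\qquad P_m(F)\ge P_{m'}(F)/\nu.\tag{3}$$
The second inequality follows from $1-P_{m'}(F)\ge(1-P_m(F))^\nu\ge1-\nu P_m(F)$. Conversely, bounded likelihood ratios imply $\nu<\infty$: compare the probabilities of $F^c$ when they are small, and those of $F$ otherwise.

## 4 Error Bounds

The following theorem proves the conjecture of [14].

**Theorem 4.1.** *For every fixed $k$, we have $E_k(n)=o(n)$. If $J<\infty$, then for all $k$ and $n$,*
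$$e_k(n)\;\ge\;\exp\left(-\sqrt{\frac{J\,k\,n}{1-\mathrm{TV}}}\right).$$

The proof uses only models $1$ and $2$. Give them the prior weights $e^\lambda$ and $1$, where $\lambda\in\mathbb R$. The best decision at time $t$ selects the model with the larger adjusted weight. Its weighted error, and its logarithmic gain over deciding without data, are
$$g_t(\lambda):=\sum_s\min\{e^\lambda b_{t,1}(s),\,b_{t,2}(s)\},\qquad f_t(\lambda):=\log\frac{\min\{e^\lambda,1\}}{g_t(\lambda)}.$$
The corresponding quantities for a single observation are
$$g(\lambda):=\int\min\{e^\lambda\,dP_1,\,dP_2\},\qquad\varphi(\lambda):=\log\frac{\min\{e^\lambda,1\}}{g(\lambda)}.$$

We need two lemmas. The first shows that one observation helps little when the prior is unbalanced.

**Lemma 4.2.** *We have $0\le\varphi\le\varphi(0)<\infty$ and $\varphi(\lambda)\to0$ as $|\lambda|\to\infty$. Moreover, $\int_{\mathbb R}\varphi\le J/(1-\mathrm{TV})$.*

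*Proof.* The first claim follows from $g(0)=1-\mathrm{TV}$ and
$$\min\{e^\lambda,1\}\,g(0)\le g(\lambda)\le\min\{e^\lambda,1\}.$$
Let $\ell:=\log(dP_2/dP_1)$. For $\lambda\ge0$,
$$\varphi(\lambda)=-\log g(\lambda)\le\frac{1-g(\lambda)}{g(0)}=\frac{\mathbb E_2[(1-e^{\lambda-\ell})_+]}{g(0)}.$$
The right-hand side tends to zero by dominated convergence. Its numerator integrates over $[0,\infty)$ to
$$\mathbb E_2\big[(\ell-1+e^{-\ell})\,\mathbf 1\{\ell>0\}\big]\le\mathbb E_2[\ell-1+e^{-\ell}]=D(P_2\|P_1).$$
Here we used $\ell-1+e^{-\ell}\ge0$ and $\mathbb E_2[e^{-\ell}]=1$. Exchanging the models handles $\lambda\le0$. ∎

The second lemma bounds the gain from one sensor. Let $\lambda_t(s):=\log(b_{t,2}(s)/b_{t,1}(s))$ be the prior log-odds that balance the weights of state $s$.

**Lemma 4.3.** *For every policy, $t<n$, and $\lambda\in\mathbb R$,*
$$f_{t+1}(\lambda)\le f_t(\lambda)+\sum_s\varphi(\lambda-\lambda_t(s)).$$

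*Proof.* A minimum of sums is at least the sum of the minima. Therefore, (1) gives
$$
\begin{aligned}
g_{t+1}(\lambda)&\ge\sum_s\int\min\{e^\lambda b_{t,1}(s)\,dP_1,\ b_{t,2}(s)\,dP_2\}\\
&=\sum_s b_{t,2}(s)\,g(\lambda-\lambda_t(s))\\
&=\sum_s\min\{e^\lambda b_{t,1}(s),\,b_{t,2}(s)\}\;e^{-\varphi(\lambda-\lambda_t(s))}\\
&\ge g_t(\lambda)\,\exp\Big(-\sum_s\varphi(\lambda-\lambda_t(s))\Big).
\end{aligned}
$$
The last step uses $\varphi\ge0$. ∎

*Proof of Theorem 4.1.* Consider a policy with $e(\pi)=e^{-E}$ and $E>0$. Every decision is wrong under model $1$ or model $2$, so $g_n(0)\le e^{-E}$. Because $g_n(\lambda)\le\max\{e^\lambda,1\}\,g_n(0)$, we get
$$f_n(\lambda)\ge E-|\lambda|.$$
Also $f_0=0$. Summing Lemma 4.3 over $t$ and integrating over $[-E,E]$ yields
$$E^2\le\sum_{t<n}\sum_s\int_{-E}^{E}\varphi(\lambda-\lambda_t(s))\,d\lambda.\tag{4}$$
There are at most $kn$ terms, so Lemma 4.2 proves the bound for $J<\infty$.

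In general, fix $\varepsilon>0$ and choose $R$ such that $\varphi\le\varepsilon$ outside $[-R,R]$. Then (4) gives $E^2\le kn(2R\varphi(0)+2\varepsilon E)$, and hence
$$E\le2\varepsilon kn+\sqrt{2knR\varphi(0)}.$$
Since $\varepsilon$ is arbitrary, $E_k(n)=o(n)$. ∎

## 5 Near-optimal Policies

This section shows that the square root in Theorem 4.1 is the correct order.

**Theorem 5.1.** *Let $M=2$.*

*(a) For all large $n$, $E_5(n)\ge\sqrt n/(\log n)^C$.*

*(b) If $4\log^*n+C\le k\le n$, then $E_k(n)\ge c\sqrt{kn}$.*

Let $N_k(A,B)$ be the smallest number of sensors for which a policy with $k$ messages satisfies
$$\mathbb P_1[\tilde d=2]\le e^{-A},\qquad\mathbb P_2[\tilde d=1]\le e^{-B}.$$
We call $A$ and $B$ its *exponents*. Surplus sensors can forward their message unchanged. The first lemma is the classical amplification step.

**Lemma 5.2.** *For every integer $R\ge1$, both $N_{k+1}(A-\log R,\,RB)$ and $N_{k+1}(RA,\,B-\log R)$ are at most $R\,N_k(A,B)$.*

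*Proof.* Run the policy on $R$ consecutive blocks and decide $2$ if some block does. One additional absorbing state records this event. The union bound and independence give the first pair of exponents. Exchanging the decisions gives the second. ∎

Fix an event $F$ with $P_2(F)=q\in(0,1)$ and $P_1(F)=q^a$, where $a>1$. Such an event exists by Assumption 3.1. The constants in this section may depend on $F$.

**Lemma 5.3.** *For $A,B\ge1$ and $B':=B+\log\lceil A\rceil$,*
$$N_3(A,B)\le C(A+\log B)\,B^{a/(a-1)}e^{A/(a-1)},\tag{5}$$
$$N_4(A,B)\le CA\,(1+\log B')\,(B')^{a/(a-1)}.\tag{6}$$

*Proof.* Use $R$ blocks of length $r$, and decide $2$ if all observations in some block lie in $F$. This requires two states within a block and one absorbing state. The two errors are at most $Rq^{ar}$ and $\exp(-Rq^r)$.

Choose the smallest $r$ with $q^{(a-1)r}\le e^{-A}/(2B)$, and let $R:=\lceil Bq^{-r}\rceil\le2Bq^{-r}$. Both error requirements hold. Furthermore,
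$$r\le C(A+\log B),\qquad q^{-r}\le q^{-1}(2Be^A)^{1/(a-1)},$$
which proves (5). Lemma 5.2 gives $N_4(A,B)\le\lceil A\rceil N_3(1,B')$, which proves (6). ∎

*Proof of Theorem 5.1.* (a) By Lemma 5.2 and (6), for large $E$,
$$N_5(E,E)\le\lceil E\rceil\,N_4(E+\log\lceil E\rceil,\,1)\le E^2(\log E)^C.$$
The error of this policy is at most $2e^{-E}$.

(b) We start with a counting test and amplify it while nearly preserving the product of the exponents per sensor. Let
$$k_0:=\lfloor k/2\rfloor,\qquad c_0:=\tfrac12(P_2(F)-P_1(F))^2,\qquad E:=c_0\sqrt{k_0n/15}.$$
Counting how many of $k_0$ observations lie in $F$ requires $k_0+1$ states. By Hoeffding's inequality, the midpoint threshold attains both exponents $y_0:=c_0k_0$. Choose the constant in the statement so that $y_0\ge100$, which also gives $E\ge25$. It suffices to attain both exponents $E$. If $y_0\ge E$, we are done.

Otherwise, maintain a policy with $N$ sensors and exponents $x,y$, in either order. Start from $x=y=y_0$ and $N=k_0$. While $y<2E$, apply Lemma 5.2 with
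$$R:=\min\{\lfloor e^{\sqrt y}\rfloor,\ \lceil2E/x\rceil\},\qquad(x,y,N)\leftarrow(y-\log R,\ Rx,\ RN).$$
Throughout, $1\le x<2E$ and $100\le y\le4E$.

Every round except the last replaces $y$ by at least $\lfloor e^{\sqrt y}\rfloor\ge(y+1)^2$. Two such rounds replace $y$ by at least $e^y$. Hence there are at most $2\log^*(2E)\le2\log^*n$ rounds, and round $j=0,1,\dots$ starts with $y\ge100\cdot4^j$.

A round multiplies $xy/N$ by at least $1-y^{-1/2}$. The product of these factors is at least $4/5$, so at termination
$$N\le\frac{5xy}{4c_0^2k_0},\qquad 2E\le y\le4E.$$

Apply Lemma 5.2 once more with $R=\lceil E/x\rceil$. Both resulting exponents are at least $E$. Since $Rx\le3E$, the number of sensors is at most $15E^2/(c_0^2k_0)=n$. The number of states is at most $k_0+2\log^*n+2\le k$. ∎

**Corollary 5.4.** *If $J<\infty$, then $E_k(n)=n^{1/2-o(1)}$ for every $M$ and every fixed $k\ge M+5$.*

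*Proof.* For $m=1,\dots,M-1$ in turn, test $m$ against every other model on fresh blocks, using five states. One more state records that $m$ has lost a test. If $m$ wins all its tests, enter an absorbing state that decides $m$. If no model does, decide $M$.

An error requires a wrong outcome in a test involving the true model. Now apply Theorems 4.1 and 5.1(a). ∎

## 6 Small Alphabets

With bounded likelihood ratios, five messages are necessary to reach the exponent $1/2$. The next theorem gives the exact exponents for fewer messages.

**Theorem 6.1.**

*(a) If $\nu<\infty$, then $e_{M+1}(n)\ge c\,n^{1-\nu}$. For Bernoulli models, $e_{M+1}(n)=n^{-\Theta(1)}$.*

*(b) If $M=2$ and $J<\infty$, then*
$$\lim_{n\to\infty}\frac{E_3(n)}{\log n}=\nu-1,\qquad\lim_{n\to\infty}\frac{\log E_4(n)}{\log n}=\frac{\nu-1}{2\nu-1}.$$
*When $\nu=\infty$, the limits are $\infty$ and $1/2$.*

For example, coins with biases $1/3$ and $2/3$ have $\nu=\log3/\log(3/2)$. The two limits are approximately $1.71$ and $0.387$.

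The main idea is that an accurate policy eventually devotes one state to each model. Only $k-M$ states then remain for correcting mistakes. We first bound what one or two such states can do, and then reduce a general policy to this case. Sections 6.1 and 6.2 assume $\nu<\infty$.

### 6.1 Stopping Tests

A *stopping test of width $w$ and length $T$* starts in a fixed state and has at most $w$ working states at each later time. After each observation, a deterministic time-dependent rule either moves it to a working state or stops it with a label. It stops by time $T$. A *verdict* is the event of stopping with a given label.

**Lemma 6.2.** *Every verdict $G$ of a test of width one satisfies $\mathbb P_m[G]\ge\nu^{-2}\,\mathbb P_{m'}[G]^\nu$. Consequently, any collection of at most $T$ such verdicts satisfies*
$$\sum_j\mathbb P_{m'}[G_j]\ge\tfrac14\quad\Longrightarrow\quad\sum_j\mathbb P_m[G_j]\ge c\,T^{1-\nu}.\tag{7}$$

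*Proof.* Under $m'$, let $y_t$ be the probability that the test is still working at time $t$. Let $o_t$ be the conditional probability that it then stops with verdict $G$ at the next step.

Since $y_t$ is a product of single-observation probabilities, (3) shows that the corresponding quantities under $m$ are at least $y_t^\nu$ and $o_t/\nu$. Let $r_t:=\sum_{j\ge t}y_jo_j$, so that $r_t\le y_t$ and $r_0=\mathbb P_{m'}[G]$. Then
$$\mathbb P_m[G]\ge\frac1\nu\sum_t r_t^{\nu-1}(r_t-r_{t+1})\ge\frac1\nu\int_0^{r_0}r^{\nu-1}\,dr=\frac{r_0^\nu}{\nu^2}.$$
Jensen's inequality gives (7). ∎

**Lemma 6.3.** *Every test of width two and length $T$, with labels $1$ and $2$, satisfies $\mathbb P_1[\text{label }2]+\mathbb P_2[\text{label }1]\ge c\,T^{1-\nu}$.*

*Proof.* Assume that the sum is at most $1/4$. Let $L$ be the first time by which the test has stopped with probability at least $1/2$ under one of the two models. By symmetry, let this be model $2$. The event $G$ of stopping with label $2$ by time $L$ has $\mathbb P_2[G]\ge1/4$.

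For each $t<L$, choose a working state $w_t$ with $\mathbb P_1[\tilde s_t=w_t]\ge1/4$. Let $G_t$ be the event that the test, started from $w_t$ at time $t$, stops with label $2$ by time $L$ without visiting a later $w_j$. This is a verdict of a test of width one. Decomposing by the last visit gives
$$\mathbb P_m[G]=\sum_{t<L}\mathbb P_m[\tilde s_t=w_t]\,\mathbb P_m[G_t].$$
Thus $\sum_t\mathbb P_2[G_t]\ge1/4$ and $\mathbb P_1[G]\ge\frac14\sum_t\mathbb P_1[G_t]$. Apply (7). ∎

**Lemma 6.4.** *If a verdict $G$ of a test of width two and length $T$ satisfies $\mathbb P_{m'}[G]\ge1/(2T)$, then*
$$-\log\mathbb P_m[G]\le C\,T^{1-1/\nu}\log(2T).$$

*Proof.* For some $L\le T$, the event $G'$ of giving verdict $G$ exactly at time $L$ has $\mathbb P_{m'}[G']\ge1/(2T^2)$. Regard $G'$ as reaching a final state $w_L$, and every other outcome as failure. Let $\mathbb Q:=\mathbb P_{m'}[\,\cdot\mid G']$. For each $t<L$, choose a working state $w_t$ with $\mathbb Q[\tilde s_t=w_t]\ge1/2$.

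Let $\kappa_{t,i}<1$ be the probability under model $i$ that the test, started from $w_t$ at time $t$, fails before visiting a later $w_j$. The successive visit times form a Markov chain that is killed with these probabilities. Dividing its transition probabilities from $t$ by $1-\kappa_{t,i}$ gives a chain that surely reaches $L$. Therefore,
$$\mathbb E_i\Big[\mathbf 1_{G'}\prod_{t<L:\ \tilde s_t=w_t}(1-\kappa_{t,i})^{-1}\Big]=1.\tag{8}$$

Put $z_t:=-\log(1-\kappa_{t,m'})$. For $i=m'$, equation (8) and Jensen's inequality under $\mathbb Q$ give the first bound below. For $i=m$, equation (8) gives the second:
$$\sum_{t<L}z_t\le2\log(2T^2),\qquad\mathbb P_m[G']\ge\prod_{t<L}(1-\kappa_{t,m}).$$

Failure before the next visit and its complement are both verdicts of a test of width one. By Lemma 6.2,
$$\kappa_{t,m}\le(\nu^2z_t)^{1/\nu},\qquad1-\kappa_{t,m}\ge\nu^{-2}e^{-\nu z_t}.$$
Use the first inequality when its right-hand side is at most $1/2$, and the second otherwise. This yields $-\log(1-\kappa_{t,m})\le C(z_t^{1/\nu}+z_t)$. Summing over $t$ and applying Hölder's inequality proves the claim. ∎

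### 6.2 Reduction to Stopping Tests

**Lemma 6.5.** *Suppose that $k>M$ and $e(\pi)\le1/(4k)$. There is a time $\tau<n$ such that the following hold with $T:=n-\tau$.*

*(i) There are models $m\ne m'$ and $T$ verdicts $G_j$, of tests of width $k-M$ and length $T$, such that*
$$\sum_j\mathbb P_{m'}[G_j]\ge\tfrac12,\qquad\sum_j\mathbb P_m[G_j]\le4k\,e(\pi).$$

*(ii) If $M=2$ and $k=4$, then $e(\pi)\ge c\,T^{1-\nu}g_{\tau+1}(0)$.*

*Proof.* For each $t$ and $m$, choose a *heavy state* $h_{t,m}$ with $b_{t,m}(h_{t,m})\ge1/k$. Call time $t$ *settled* if
$$v_{t,m'}(h_{t,m},m)>\tfrac12\qquad\text{for all }m,m'.$$
For $m'=m$ this inequality always holds, because $1-v_{t,m}(h_{t,m},m)\le k\,e(\pi)\le1/4$. In particular $d(h_{n,m})=m$, so time $n$ is settled.

At a settled time the $M$ heavy states are distinct, so time $0$ is not settled. Let $\tau$ be the last unsettled time, and choose $m\ne m'$ with $v_{\tau,m'}(h_{\tau,m},m)\le1/2$.

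(i) For $\tau\le j<n$, start the policy from $h_{j,m}$ at time $j$. Stop at the next heavy state or at time $n$. Let $G_j$ be the event of stopping at the heavy state of another model, or at time $n$ with a decision other than $m$. This test has width $k-M$.

Started from $h_{\tau,m}$ under $m'$, the policy decides against $m$ with probability at least $1/2$. On this event, $G_j$ occurs after the last visit to a state $h_{j,m}$. The union bound gives the first inequality.

For the second, let $Z$ be the event that the original process visits the heavy state of a model other than $m$ after time $\tau$, or decides against $m$. All times after $\tau$ are settled, so the first such visit leads to an error with conditional probability above $1/2$. Hence $\mathbb P_m[Z]\le2e(\pi)$.

Let $W_j$ be the event that $\tilde s_j=h_{j,m}$ and no such visit occurs in $(\tau,j]$. Then
$$\mathbb P_m[W_j]\ge\frac1k-2e(\pi)\ge\frac1{2k}.$$
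The events $W_j\cap G_j$ are disjoint subsets of $Z$, and $G_j$ depends only on observations after time $j$. Thus $\frac1{2k}\sum_j\mathbb P_m[G_j]\le2e(\pi)$.

(ii) Start from a state $s$ at time $\tau+1$, and stop at the first heavy state or at time $n$. Use label $i$ at $h_{t,i}$, and use the policy's decision otherwise. This test has width two.

Let $\alpha_s$ and $\beta_s$ be its errors under models $1$ and $2$. By Lemma 6.3, $\alpha_s+\beta_s\ge cT^{1-\nu}$; the sum equals $1$ if the test stops immediately. A wrong label leads to a wrong decision with conditional probability at least $1/2$. Therefore,
$$e(\pi)\ge\tfrac12\sum_s\big(b_{\tau+1,1}(s)\,\alpha_s+b_{\tau+1,2}(s)\,\beta_s\big)\ge c\,T^{1-\nu}g_{\tau+1}(0).\qquad∎$$

### 6.3 Proof of Theorem 6.1

(a) The lower bound is immediate if $e(\pi)>1/(4k)$. Otherwise it follows from Lemma 6.5(i) with $k=M+1$ and from (7).

Now consider Bernoulli parameters $0<p_1<\dots<p_M<1$, for which $\nu<\infty$. For $m=M,\dots,2$ in turn, run the test from (5) for the pair $(m-1,m)$, with $F=\{1\}$ and $A=B=E$. If it selects $m$, enter an absorbing state that decides $m$. If no stage does so, decide $1$. This uses $M-1$ absorbing states and two working states.

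The probability that a stage selects $m$ increases with the Bernoulli parameter. Hence the error is at most $Me^{-E}$ under each model. By (5), we may take $E=c\log n$ for large $n$.

(b) After possibly exchanging the models, we can choose $F$ with $a$ arbitrarily close to $\nu$, or arbitrarily large if $\nu=\infty$. For $E\ge2$, Lemma 5.3 gives
$$N_3(E,E)\le CE^Ce^{E/(a-1)},\qquad N_4(E,E)\le CE^{(2a-1)/(a-1)}\log E.$$
Thus both limits inferior are at least the stated values. If $\nu=\infty$, Theorem 4.1 completes the proof. If $\nu<\infty$, part (a) completes the case of three messages.

It remains to bound $E_4(n)$ for $\nu<\infty$. Fix a policy with four messages and $n\ge2$, and let $E:=f_n(0)\ge-\log e(\pi)$. We may assume that $E/\log n$ exceeds a sufficiently large constant.

Suppose that $f_t(0)\ge E/2$. Apply Lemma 6.5 to the first $t$ sensors followed by the best decision, whose error is $g_t(0)\le e^{-E/2}$. By part (i), some verdict satisfies
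$$\mathbb P_{m'}[G_j]\ge\frac1{2T},\qquad\mathbb P_m[G_j]\le16e^{-E/2}.$$
Lemma 6.4 then gives $T\ge c(E/\log n)^{\nu/(\nu-1)}$, and in particular $T\ge2$. Together with part (ii), this shows that the earlier time $t':=\tau+1$ satisfies
$$t-t'\ge c\left(\frac E{\log n}\right)^{\nu/(\nu-1)},\qquad f_{t'}(0)\ge f_t(0)-C\log n.$$

Start at $t=n$ and repeat this step until $f_t(0)<E/2$. At least $cE/\log n$ steps are needed, so
$$n\ge c\,(E/\log n)^{(2\nu-1)/(\nu-1)}.$$
Hence $E_4(n)\le Cn^{(\nu-1)/(2\nu-1)}\log n$. ∎

## 7 The Neyman–Pearson Criterion

Let $M=2$ and $\alpha\in(0,1)$. The optimal type II error is
$$\beta_k(n,\alpha):=\inf\big\{\mathbb P_2[\tilde d=1]\;:\;\mathbb P_1[\tilde d=2]\le\alpha\big\}.$$
Theorem 4.1 does not apply, because only one of the two errors must be small. The next theorem shows that the decay is still subexponential, although only barely.

**Theorem 7.1.** *Suppose that $D_1:=D(P_1\|P_2)<\infty$. For every fixed $k$ and $\alpha$,*
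$$-\log\beta_k(n,\alpha)=o(n).$$
*For $k\ge4$ and all large $n$, we also have $-\log\beta_k(n,\alpha)\ge n/(\log n)^C$.*

The proof uses the product of the forward weight and the backward value to identify states that lead to decision $1$. At most times, the process is unlikely to leave these states under either model. The following standard change of measure handles the remaining times.

**Lemma 7.2.** *For each $p\in(0,1]$ there is $\Gamma(p)\in(0,\infty)$ such that every event $G$ determined by $L$ observations satisfies*
$$\mathbb P_1[G]\ge p\quad\Longrightarrow\quad-\log\mathbb P_2[G]\le(D_1+1)L+\Gamma(p).$$

*Proof.* Let $Z_L:=\sum_{t\le L}\log\frac{dP_1}{dP_2}(\tilde x_t)$. By the strong law of large numbers, $\sup_L(Z_L-(D_1+1)L)$ is finite almost surely under model $1$. Choose $z\ge0$ that it exceeds with probability at most $p/2$. Then
$$\mathbb P_2[G]=\mathbb E_1[\mathbf 1_Ge^{-Z_L}]\ge\frac p2\,e^{-(D_1+1)L-z}.\qquad∎$$

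*Proof of Theorem 7.1.* The second claim is (6) with the models exchanged and $B=\max\{1,\log(1/\alpha)\}$.

For the first claim, fix a policy with $\mathbb P_1[\tilde d=1]\ge\eta:=1-\alpha$. Let $\mathbb Q:=\mathbb P_1[\,\cdot\mid\tilde d=1]$. The conditioning involves only the final state, so the messages form a Markov chain under $\mathbb Q$. Its marginals are
$$u_t(s)=\frac{b_{t,1}(s)\,v_{t,1}(s,1)}{\mathbb P_1[\tilde d=1]}.\tag{9}$$

*Step 1: choosing a scale.* Fix a small $\delta\in(0,1/2)$ and an integer $K>k$. Let $\varepsilon_j:=(\delta/2k)^j$. For $j=1,\dots,K$, call time $t$ *$j$-bad* if $u_t(s)\in[\varepsilon_{j+1},\varepsilon_j)$ for some $s$.

Each time is bad for at most $k$ indices, and time $0$ is never bad. Hence there is an index $j$ for which $n$ is not bad and at most $kn/(K-k)$ times are bad. Fix this index, and list the remaining times as $0=t_0<\dots<t_r=n$. Define
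$$H_i:=\{s:u_{t_i}(s)\ge\varepsilon_j\},\qquad\sigma_{i,m}(s):=\mathbb P_m[\tilde s_{t_{i+1}}\in H_{i+1}\mid\tilde s_{t_i}=s].$$
The initial state belongs to $H_0$, and every state in $H_r$ decides $1$. Therefore,
$$\mathbb P_2[\tilde d=1]\ge\prod_{i<r}\min_{s\in H_i}\sigma_{i,2}(s).\tag{10}$$

*Step 2: bounds under model 1.* Since $t_{i+1}$ is not bad, every $s\in H_i$ satisfies
$$\mathbb Q[\tilde s_{t_{i+1}}\notin H_{i+1}\mid\tilde s_{t_i}=s]\le\frac{k\varepsilon_{j+1}}{\varepsilon_j}=\frac\delta2.\tag{11}$$
Call $i$ *exceptional* if $\sigma_{i,1}(s)<1-\delta$ for some $s\in H_i$.

The KL divergence of $\mathbb Q$ from $\mathbb P_1$ on $(\tilde s_{t_0},\dots,\tilde s_{t_r})$ is at most $\log(1/\eta)$. By the chain rule, (11), and Pinsker's inequality, each exceptional index contributes at least $\varepsilon_j\delta^2/2$ to it. Thus there are at most $2\log(1/\eta)/(\varepsilon_K\delta^2)$ exceptional indices, regardless of $n$ and the policy.

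For every $i$ and $s\in H_i$, equations (9) and (11) also give
$$\sigma_{i,1}(s)\ge(1-\delta/2)\,v_{t_i,1}(s,1)\ge\eta\varepsilon_K/2.$$

*Step 3: bounds under model 2.* Let $\omega(\delta):=\sup\{P_2(F):P_1(F)\le\delta\}$. By absolute continuity, $\omega(\delta)\to0$ as $\delta\to0$. Put $L_i:=t_{i+1}-t_i$. By the definition of $\omega$ and Lemma 7.2, the negative logarithm of factor $i$ in (10) is at most

- $-\log(1-\omega(\delta))$ if $i$ is not exceptional and $L_i=1$;
- $(D_1+1)L_i+\Gamma(1/2)$ if $i$ is not exceptional and $L_i\ge2$;
- $(D_1+1)L_i+\Gamma(\eta\varepsilon_K/2)$ if $i$ is exceptional.

An interval with $L_i\ge2$ contains $L_i-1$ bad times, so these intervals have total length at most $2kn/(K-k)$. Summing over $i$ gives
$$-\log\mathbb P_2[\tilde d=1]\le-n\log(1-\omega(\delta))+\frac{2kn}{K-k}\big(D_1+1+\Gamma(\tfrac12)\big)+O(1).$$
The last term does not depend on $n$ or the policy. Divide by $n$ and let $n\to\infty$. Then let $K\to\infty$ and $\delta\to0$. ∎

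**Remark 7.3.** The theorem also covers randomized policies, even with shared randomness. If a mixture has $\mathbb P_1[\tilde d=1]\ge\eta$, then it places probability at least $\eta/2$ on deterministic policies with $\mathbb P_1[\tilde d=1]\ge\eta/2$. Its type II error is therefore at least $(\eta/2)\,\beta_k(n,1-\eta/2)$.

**Remark 7.4.** The theorem can fail when $D_1=\infty$. On the positive integers, let $P_1\{x\ge j\}=1/j$ and $P_2\{x\ge j\}=e^{1-j}$. Using two messages, decide $1$ if some observation is at least $\delta n$. The type I error tends to $e^{-1/\delta}$, which is below $\alpha$ for small $\delta$. The type II error is at most $ne^{1-\delta n}$.

## 8 Conclusion and Limitations

No fixed message alphabet gives a tandem network exponentially small Bayes error. Under finite KL divergences, the logarithm of the inverse error is $O(\sqrt{kn})$. For two hypotheses, five messages attain this order up to logarithmic factors, and they are necessary when the likelihood ratios are bounded.

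Three finer questions remain. For fixed $k\ge5$, our bounds on $E_k(n)$ differ by a power of $\log n$. For $M>2$ Bernoulli hypotheses and $M+1$ messages, we show that the decay is polynomial but do not identify its exact exponent. Finally, our matching bounds hold for fixed distributions and do not give the optimal dependence on the distance between them.

## References

[1] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, and S. Zhou. The white-box adversarial data stream model. *PODS*, 2022.

[2] T. Berg, O. Ordentlich, and O. Shayevitz. Statistical inference with limited memory: A survey. *IEEE Journal on Selected Areas in Information Theory*, 2024.

[3] M. Braverman, S. Garg, and O. Zamir. Tight space complexity of the coin problem. *FOCS*, 2021.

[4] J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. *FOCS*, 2010.

[5] J. Steinberger. The distinguishability of product distributions by read-once branching programs. *CCC*, 2013.

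[6] T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 40(3), 1969.

[7] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis. On learning with finite memory. *IEEE Transactions on Information Theory*, 59(10), 2013.

[8] M. E. Hellman and T. M. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41(3), 1970.

[9] J. Koplowitz. Necessary and sufficient memory size for m-hypothesis testing. *IEEE Transactions on Information Theory*, 21(1), 1975.

[10] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

[11] J. D. Papastavrou and M. Athans. Distributed detection by a large team of sensors in tandem. *IEEE Transactions on Aerospace and Electronic Systems*, 28(3), 1992.

[12] L. N. Steimle, D. L. Kaufman, and B. T. Denton. Multi-model Markov decision processes. *IISE Transactions*, 53(10), 2021.

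[13] X. Su. *Efficient Algorithms for Mitigating Uncertainty and Risk in Reinforcement Learning*. PhD dissertation, University of New Hampshire, 2025. arXiv:2510.17690. Chapter 2 is based on X. Su and M. Petrik, Solving multi-model MDPs by coordinate ascent and dynamic programming, *UAI*, 2023.

[14] W. P. Tay, J. N. Tsitsiklis, and M. Z. Win. On the subexponential decay of detection error probabilities in long tandems. *IEEE Transactions on Information Theory*, 54(10), 2008.

[15] Z.-B. Tang, K. R. Pattipati, and D. L. Kleinman. Optimization of detection networks, Part I: Tandem structures. *IEEE Transactions on Systems, Man, and Cybernetics*, 21(5), 1991.

[16] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. *SODA*, 2025.
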